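\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ip}[2]{\langle #1|#2 \rangle}
\newcommand{\proj}[1]{| #1 \rangle \langle #1 |}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Search with wildcards and combinatorial group testing\\ by rotating a product state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Ambainis and Montanaro showed that a quantum computer can learn an $n$-bit string from $O(\sqrt{n}\log n)$ wildcard queries, and that $\Omega(\sqrt{n})$ are necessary. Belovs removed the logarithm by solving the semidefinite program for the general adversary bound. We give an elementary proof of the tight bound $\Theta(\sqrt{n})$, and of the tight bound $\Theta(\sqrt{k})$ for combinatorial group testing with at most $k$ special items. The algorithm keeps one qubit per item, and uses queries in rotated bases to turn the qubits of the special items from $\ket{0}$ to $\ket{1}$. It never errs, and its analysis needs only the inner product of two product states and a calculation in a plane.
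\end{abstract}


\section{Introduction}

This note concerns two problems studied by Ambainis and Montanaro~\cite{am14}. In {\em search with wildcards}, we must identify a hidden string $x \in \{0,1\}^n$. A query proposes values for some of its bits, and the oracle reports whether all of the proposed values are right. A classical algorithm receives one bit per query and so needs $\Omega(n)$ queries. The main theorem of~\cite{am14} is that $O(\sqrt{n}\log n)$ quantum queries suffice on average\footnote{As in~\cite{am14}, the average is over measurement outcomes, and the bound holds for every input.}, while $\Omega(\sqrt{n})$ are needed. We prove it in the following sharper form.

\begin{thm}
\label{thm:sww}
Search with wildcards can be solved with zero error by a quantum algorithm making at most $4\lceil 2\sqrt{n}\,\rceil$ queries on average. Every bounded-error quantum algorithm for the problem makes $\Omega(\sqrt{n})$ queries.
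\end{thm}

The upper bound is easiest to see in the second problem, {\em combinatorial group testing} (CGT). Here the hidden string has at most $k$ ones, and a query reports whether a chosen set of positions contains a one. The second theorem of~\cite{am14} places the quantum complexity of CGT between $\Omega(\sqrt{k})$ and $O(k \log k)$.\footnote{A later version of~\cite{am14} has the upper bound $O(k)$.} This too is contained in what we prove.

\begin{thm}
\label{thm:cgt}
For $1 \le k \le n$, CGT can be solved with zero error by a quantum algorithm making at most $4\lceil 2\sqrt{k}\,\rceil$ queries on average. Every bounded-error quantum algorithm for the problem makes $\Omega(\sqrt{k})$ queries.
\end{thm}

The tight orders of growth are due to Belovs~\cite{belovs15}; our contribution is the proof. It rests on one observation. A CGT query tests whether the qubits at the ones of $x$ are all in the state $\ket{0}$, and does nothing to the other qubits. If we first rotate {\em every} qubit, and undo the rotation afterwards, the query instead tests whether the qubits at the ones of $x$ are all in the state $\cos\theta\,\ket{0} + \sin\theta\,\ket{1}$. It still does nothing to the others. So, without knowing which qubits these are, we can drag them from $\theta = 0$ to $\theta = \pi/2$, turning $\ket{0^n}$ into $\ket{x}$. As there are at most $k$ of them, steps of size about $1/\sqrt{k}$ succeed with constant probability, and a failed step is cheap to repair.

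We give the algorithm in Section~\ref{sec:alg}, analyse a single step in Section~\ref{sec:step}, and prove the lower bounds in Section~\ref{sec:lower}. No outside result is used beyond standard facts about the query model.


\subsection{Related work}

We know of the following earlier routes to the upper bound.

\begin{itemize}
\item Ambainis and Montanaro~\cite{am14} also move through a sequence of states that carry more and more information about $x$. Their states are superpositions over subsets of the bits of $x$. Each step applies the pretty good measurement, whose error is bounded by Fourier analysis and estimates of binomial sums, and then corrects mistakes by a coherent binary search. We keep their plan of proceeding in stages, but need none of these tools.

\item Belovs~\cite{belovs15} gave the shortest earlier proof that we know of, and the one closest to ours. He writes down a feasible solution of value $O(\sqrt{k})$ to the dual adversary program for CGT, by integrating over product distributions on queries. The solution is brief, but the algorithm comes from the theorem that the general adversary bound is tight~\cite{reichardt11,lmrss11}. Our states correspond to the same family of biases, $\sin^2\theta \in [0,1]$, but we prepare them directly. Belovs also shows that his algorithm can be made exact, with a worst-case bound on the number of queries; we do not reprove that refinement.

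\item Montanaro and Shao~\cite{ms20} gave a time-efficient algorithm for CGT, with $\widetilde{O}(\sqrt{k})$ queries and time $\widetilde{O}(n\sqrt{k})$. It builds on the adversary-based algorithm for gapped group testing in~\cite{abrw16}.

\item Cornelissen, Mande, Patro, Raja and Sanyal~\cite{cmprs26} recovered the $O(\sqrt{n})$ bound for wildcards as a case of a more general result. They use symmetry reduction and Fourier analysis of the primal adversary program, and again rely on its tightness.
\end{itemize}

The general techniques that we use are known. Steering a qubit by slowly rotated tests is the quantum Zeno effect, as used in the interaction-free measurement of Kwiat et al.~\cite{kwiat95} and applied to query complexity by Lin and Lin~\cite{linlin14}. Recovering from a bad outcome by alternating two measurements is the technique of Marriott and Watrous~\cite{mw05}. Following a path of states at a cost nearly linear in its length was developed by Wocjan and Abeyesinghe~\cite{wa08} and by Boixo, Knill and Somma~\cite{bks10}; the calculation in Section~\ref{sec:step} is a variant of~\cite[Lemma IV.1]{bks10}. What we have not found in earlier work is that a single CGT query performs exactly the required test, along a path of product states from $\ket{0^n}$ to $\ket{x}$.


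\subsection{Preliminaries and notation}
\label{sec:prelim}

Let $[n] = \{1,\dots,n\}$. We identify subsets of $[n]$ with their indicator strings, and write $|x|$ for the number of ones in $x$. In both problems the task is to output $x$, given the oracle $\ket{q}\ket{z} \mapsto \ket{q}\ket{z \oplus Q_x(q)}$, where $z$ is a single answer bit.

\begin{itemize}
\item SEARCH WITH WILDCARDS. The string $x \in \{0,1\}^n$ is arbitrary, and a query is a pattern $q \in \{0,1,\ast\}^n$. The answer is 1 exactly when $x$ {\em matches} $q$, that is, when $q_i \in \{x_i,\ast\}$ for all $i$.

\item COMBINATORIAL GROUP TESTING. The string $x \in \{0,1\}^n$ satisfies $|x| \le k$, and a query is a set $q \subseteq [n]$. The answer is $\bigvee_{i \in q} x_i$.
\end{itemize}

As noted in~\cite{am14}, search with wildcards on $x$ reduces to CGT on the $2n$-bit string $(x,\bar{x})$, which has exactly $n$ ones. A CGT query to this string is a pair $S_0,S_1 \subseteq [n]$, and its answer is 0 exactly when $x$ is 0 throughout $S_0$ and 1 throughout $S_1$. If $S_0$ and $S_1$ are disjoint, this answer is the negation of the answer to the pattern with 0 on $S_0$, 1 on $S_1$ and $\ast$ elsewhere. If they intersect, the answer is 1, which is the answer to the pattern $\ast^n$. One wildcard query therefore simulates one CGT query coherently: compute the pattern in a scratch register, query it, flip the answer bit if the sets are disjoint, and uncompute the pattern.


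\section{Group testing and search with wildcards}
\label{sec:alg}

By the reduction above, the upper bound in Theorem~\ref{thm:sww} follows from that in Theorem~\ref{thm:cgt}. So fix a CGT input $x$ with $|x| \le k$. For an angle $\theta$, define
\[ \ket{u_\theta} := \cos\theta\,\ket{0} + \sin\theta\,\ket{1}, \qquad \ket{\psi_\theta} := \bigotimes_{i=1}^n \ket{u_{x_i\theta}}. \]
Thus qubit $i$ of $\ket{\psi_\theta}$ is $\ket{u_\theta}$ if $x_i = 1$, and $\ket{0}$ otherwise. We have
\begin{equation}
\label{eq:overlap}
\ket{\psi_0} = \ket{0^n}, \qquad \ket{\psi_{\pi/2}} = \ket{x}, \qquad \ip{\psi_\alpha}{\psi_\beta} = \ip{u_\alpha}{u_\beta}^{|x|} = \cos^{|x|}(\beta-\alpha).
\end{equation}
The next lemma, proved in Section~\ref{sec:step}, lets us move between these states.

\begin{lem}
\label{lem:step}
Suppose that $p := |\ip{\psi_\alpha}{\psi_\beta}|^2 > 0$. There is a procedure, depending only on $\alpha$ and $\beta$, which converts $\ket{\psi_\alpha}$ into $\ket{\psi_\beta}$ (up to a global phase) using at most $1 + 1/p$ CGT queries on average.
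\end{lem}

Set $l = \lceil 2\sqrt{k}\,\rceil$ and $\delta = \pi/(2l)$. The algorithm is as follows.

\medskip
{\bf Stage 0.} Prepare $\ket{0^n}$.

{\bf Stage $s$ ($1 \le s \le l$).} Convert $\ket{\psi_{(s-1)\delta}}$ into $\ket{\psi_{s\delta}}$ using Lemma~\ref{lem:step}.
\medskip

After Stage $l$ the state is $\ket{x}$, and measuring it gives $x$ with certainty. By~(\ref{eq:overlap}) and Bernoulli's inequality, each of Stages $1,\dots,l$ has
\[ p = (1-\sin^2\delta)^{|x|} \ge 1 - k\delta^2 \ge 1 - \frac{\pi^2}{16} > \frac{1}{3}. \]
Each stage therefore uses at most 4 queries on average, and the whole algorithm at most $4l$. This proves the upper bounds in Theorems~\ref{thm:sww} and~\ref{thm:cgt}.


\section{The state conversion step}
\label{sec:step}

We now prove Lemma~\ref{lem:step}. Let $R_\theta$ be the one-qubit rotation taking $\ket{0}$ to $\ket{u_\theta}$. The {\em $\theta$-test} on our $n$ qubits consists of three steps.

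\begin{enumerate}
\item Apply $R_\theta^{-1}$ to every qubit.
\item Make a CGT query with these qubits as the query register and $\ket{0}$ as the answer bit. Measure the answer bit, and say that the test {\em passes} if it is 0.
\item Apply $R_\theta$ to every qubit.
\end{enumerate}

The answer to a query $q$ is 0 exactly when $q_i = 0$ for all $i$ with $x_i = 1$. So the test is the projective measurement $\{P_\theta, I - P_\theta\}$, where $P_\theta$ acts as $\proj{u_\theta}$ on each qubit with $x_i = 1$, and as the identity on the rest. For every angle $\gamma$,
\[ P_\theta \ket{\psi_\gamma} = \ip{u_\theta}{u_\gamma}^{|x|}\,\ket{\psi_\theta} = \ip{\psi_\theta}{\psi_\gamma}\,\ket{\psi_\theta}. \]
By linearity, {\em on the span of the states $\ket{\psi_\gamma}$, the operator $P_\theta$ equals $\proj{\psi_\theta}$}.

The conversion procedure is to perform the tests $\beta,\alpha,\beta,\alpha,\dots$ in turn, stopping as soon as a $\beta$-test passes. If $p = 1$, the first test passes and we are done. Otherwise $\ket{\psi_\alpha}$ and $\ket{\psi_\beta}$ span a plane. Both tests preserve this plane, and on it they are measurements in orthonormal bases $\{\ket{\psi_\alpha},\ket{\psi_\alpha^\perp}\}$ and $\{\ket{\psi_\beta},\ket{\psi_\beta^\perp}\}$, where
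\[ |\ip{\psi_\alpha}{\psi_\beta}|^2 = |\ip{\psi_\alpha^\perp}{\psi_\beta^\perp}|^2 = p, \qquad |\ip{\psi_\alpha}{\psi_\beta^\perp}|^2 = |\ip{\psi_\alpha^\perp}{\psi_\beta}|^2 = 1-p. \]
In particular, the procedure can only stop in the state $\ket{\psi_\beta}$. The first test fails with probability $1-p$, leaving $\ket{\psi_\beta^\perp}$. From there, the next two tests reach $\ket{\psi_\beta}$ with probability $(1-p)p + p(1-p)$, passing through $\ket{\psi_\alpha}$ or $\ket{\psi_\alpha^\perp}$ respectively. Otherwise they return to $\ket{\psi_\beta^\perp}$. Hence the procedure stops with probability 1, and its expected number of queries is
\[ 1 + (1-p)\cdot\frac{2}{2p(1-p)} = 1 + \frac{1}{p}. \]
This proves Lemma~\ref{lem:step}. \qed


\section{A matching lower bound}
\label{sec:lower}

Ambainis and Montanaro obtain their lower bound by applying the weighted adversary theorem to pairs of inputs at Hamming distance 1. We use the same pairs and the same counting fact, but argue directly with the triangle inequality, in the manner of the hybrid method~\cite{bbbv97} and its averaged forms~\cite{shi00,ambainis02}.

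\begin{lem}
\label{lem:lower}
Let $\epsilon < 1/2$ and $c = \sqrt{1-\epsilon} - \sqrt{\epsilon}$. If a quantum algorithm makes $T$ wildcard queries and outputs every $x \in \{0,1\}^n$ with probability at least $1-\epsilon$, then $T \ge c\sqrt{n/8}$.
\end{lem}

\begin{proof}
Defer all measurements to the end. At any point of the computation, write the state on input $x$ as $\phi_x = \sum_q \ket{q} \otimes \phi_{x,q}$, where $q$ is the content of the query register. Let $E$ be the set of the $n2^{n-1}$ pairs $\{x,y\}$ at Hamming distance 1, and define $D \ge 0$ by
\[ D^2 := \sum_{\{x,y\} \in E} \|\phi_x - \phi_y\|^2 = \sum_{\{x,y\} \in E} \sum_q \|\phi_{x,q} - \phi_{y,q}\|^2. \]
Initially $D = 0$, and unitaries independent of the input do not change $D$.

A query applies the bit flip $X$ to the answer bit of $\phi_{x,q}$ if $x$ matches $q$, and otherwise leaves $\phi_{x,q}$ alone. It therefore preserves $\|\phi_{x,q} - \phi_{y,q}\|$ unless exactly one of the two strings, say $x$, matches $q$. In that case the new value is
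\[ \|X\phi_{x,q} - \phi_{y,q}\| = \|\phi_{x,q} - X\phi_{y,q}\| \le \|\phi_{x,q} - \phi_{y,q}\| + 2\|\phi_{y,q}\|. \]
A string $y$ that does not match $q$ has at most one neighbour that does, since the flipped bit must be the only mismatch. So each $(y,q)$ contributes at most one extra term $2\|\phi_{y,q}\|$. By the triangle inequality in $\ell_2$, one query increases $D$ by at most
\[ 2\Big(\sum_{y,q} \|\phi_{y,q}\|^2\Big)^{1/2} = 2\sqrt{2^n}. \]
At the end, let $\Pi_x$ be the projector onto the output $x$. For $x \neq y$ we have $\|\phi_x - \phi_y\| \ge \|\Pi_x\phi_x\| - \|\Pi_x\phi_y\| \ge c$. Hence $2T\sqrt{2^n} \ge D \ge c\sqrt{n2^{n-1}}$, which is the claim.
\end{proof}

This completes the proof of Theorem~\ref{thm:sww}. The bound also holds for the average number of queries: by Markov's inequality, halting an algorithm after a large constant multiple of its average cost keeps its error bounded below $1/2$.

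For CGT, restrict attention to inputs that are zero outside the first $k$ positions, all of which satisfy $|x| \le k$. The answer to a set $q$ is then the negation of the answer to the $k$-bit pattern with 0 on $q \cap [k]$ and $\ast$ elsewhere. A CGT algorithm thus solves search with wildcards on $k$ bits with the same number of queries, and Lemma~\ref{lem:lower} completes the proof of Theorem~\ref{thm:cgt}.


\section{Outlook}

The CGT algorithm is also simple as a circuit. It acts on $n+1$ qubits, and apart from queries and measurements it uses only $O(n\sqrt{k})$ one-qubit gates on average, if a rotation by a multiple of $\delta$ counts as one gate. The oracle is its only entangling operation.

The proof relies on one feature of the OR function: it takes the value 0 on a single assignment to its relevant variables, so a query tests for a single product state of those variables. It would be interesting to know whether a suitable path of states gives an equally direct algorithm for gapped group testing~\cite{abrw16}, or for learning the exact-half junta with $O(k^{1/4})$ queries~\cite{belovs15}.


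\end{document}
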